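# Local safe screening for support vector machines with completely monotone kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening removes training points from a kernel SVM without changing its solution. The standard rule uses the duality gap of the whole problem, so nothing is removed until the solver has made progress everywhere. We determine how far a safe rule has to look. We treat the SVM without offset and completely monotone radial kernels, which include the Gaussian, Laplace, Matérn and rational quadratic kernels.

Let $\rho(L)$ be the distance at which the kernel drops to $e^{-L}$, and let $R(L)=L\rho(L)$. Up to a factor 2 and an additive $\varepsilon$ in the screening threshold, the global gap can be replaced by the gap of the points within distance $R(O(\log(n(1+C)/\varepsilon)))$. This holds for every dimension, every arrangement of the data and every spectrum of the kernel matrix. Conversely, take any such kernel with $k(r)=O(1/\log r)$, any $C\ge1$, large $n$ and dimension $d\ge\log n$. Then labels farther away than $R(\Omega(\log n))$ can move a decision value from at least $2$ to at most $-2$. For Matérn kernels of fixed smoothness, at $C=1$ and precision $1/n$, the worst-case range is $\Theta(\log n\cdot\min\{d,\log n\})$ in every dimension.

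## 1 Introduction

Solvers for the kernel support vector machine save time by discarding points whose dual variables end at a bound. Shrinking [2] guesses these points and checks the guess afterwards. Zimmert et al. [1] showed that they can be certified: for a normalized kernel, each coordinate of the dual gradient is within $\sqrt{G_D(\alpha)}$ of its optimal value, where $G_D$ is the duality gap. Their bound avoids the smallest kernel eigenvalue, which limits the divide-and-conquer rule of Hsieh et al. [3], and they name parallel solvers as a next step.

The obstacle to that step is that $G_D$ is a sum over all $n$ points. A machine holding one region of the data cannot evaluate it, and an unsolved region blocks removals everywhere else. One would like to ignore distant points, since their kernel values are tiny. However, influence also travels along chains of support vectors, and without a spectral assumption it is unclear whether it fades. For some compactly supported kernels it travels a distance polynomial in $n$ (Remark 6.6).

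In this paper we answer the question for completely monotone kernels. Write $R(L)=L\rho(L)$, where $k(\rho(L))=e^{-L}$, and take $C=1$ for simplicity.

- The points within distance $R(6\log n)$ of $x$ determine the optimal decision value at $x$ up to $14n^{-3/2}$. More generally, their share of the duality gap gives a safe rule at every dual iterate (Corollary 4.5).
- The labels within distance $R(c\log n)$ need not determine even the sign of that value. Here $c>0$ is an absolute constant, $k(r)=O(1/\log r)$, $n$ is large and $d\ge\log n$ (Theorem 6.1).

Thus, in the worst case, *the SVM sees about $\log n$ times as far as its kernel*, where the kernel is truncated at $n^{-\Theta(1)}$. The two radii agree up to a constant factor whenever $\rho(2L)=O(\rho(L))$. Table 1 gives examples. Its third row, proved in Section 7, shows that high dimension itself makes the Laplace and Matérn machines less local.

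| Kernel | Dimension | Worst-case range |
|---|---|---|
| $e^{-r^p}$, fixed $0<p\le2$ | $d\ge\log n$ | $\Theta(\log^{1+1/p}n)$ |
| $(1+r^2)^{-p}$, fixed $p>0$ | $d\ge\log n$ | $n^{\Theta(1)}$ |
| Matérn of fixed smoothness, including Laplace | every $d$ | $\Theta(\log n\cdot\min\{d,\log n\})$ |

Table 1: Radius needed to determine the decision value to precision $1/n$, at $C=1$.

## 2 Related Work

Safe screening originates with El Ghaoui et al. [4] and was brought to SVM samples by Ogawa et al. [5]. Rules based on the duality gap appear in [1, 6, 7], and [8, 9] bound the time at which they take effect. These rules enclose the entire solution in one region, whose size reflects the error on the whole training set. The threshold of Hsieh et al. [3] is also global. It involves the sum of all kernel values between different clusters as well as the smallest eigenvalue.

Local learning [10] and localized SVMs [11, 12] train separate machines on spatial cells. Their theory bounds the risk of the resulting predictor. Screening requires a pointwise comparison with the global optimum on the given sample.

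Decay of influence is known for banded linear systems [13] and for graph-structured optimization [14, 15], at rates governed by spectral quantities. For Sobolev-type kernels, Lagrange functions and Cholesky factors decay rapidly [16, 17, 18], with constants that depend on the dimension and under conditions on the placement of the points. Our general upper bound needs none of these assumptions.

We use three established ideas. Conjugation by exponential weights goes back to Combes and Thomas [19]. Coordinate-wise duality gaps are used for sampling in [20]. The role of complex zeros of the symbol is classical in cardinal interpolation; see [21] for the Gaussian. Our upper bound adds a weight built from the directions of the data, which removes the dimension. Our lower bound adds a configuration that isolates one Gaussian scale of an arbitrary mixture.

## 3 Problem Setup and Notation

Let $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$, with repetitions allowed. We call a kernel $k(\|x-x'\|)$ *completely monotone* if
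$$k(r)=\int_0^\infty e^{-ur^2}\,d\mu(u)$$
for a probability measure $\mu$ on $(0,\infty)$. By Schoenberg's theorem [22], these are exactly the continuous radial kernels with $k(0)=1$ and $k(\infty)=0$ that are positive semidefinite in every dimension. Kernels called $k$ are of this form throughout. For $L>0$ define
$$\rho(L):=k^{-1}(e^{-L}),\qquad R(L):=L\,\rho(L).$$

Let $\phi$ be the feature map into the reproducing kernel Hilbert space $\mathcal H$. For $\alpha\in[0,C]^n$ put $f_\alpha=\sum_iy_i\alpha_i\phi(x_i)$. As in [1], the objectives are
$$P(f)=\tfrac12\|f\|_{\mathcal H}^2+C\sum_i[1-y_if(x_i)]_+,\qquad D(\alpha)=\sum_i\alpha_i-\tfrac12\|f_\alpha\|_{\mathcal H}^2 .$$
The primal optimum $f^*$ is unique and equals $f_{\alpha^*}$ for every dual optimum $\alpha^*$. We have $\nabla D(\alpha)_i=1-y_if_\alpha(x_i)$. By the K.K.T. conditions, a feasible $\alpha$ is optimal if and only if $\alpha_i=C$ wherever this gradient is positive and $\alpha_i=0$ wherever it is negative.

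The duality gap $G_D(\alpha)=P(f_\alpha)-D(\alpha)$ is the sum of the terms
$$G_i(\alpha):=C[\nabla D(\alpha)_i]_+-\alpha_i\nabla D(\alpha)_i .$$
They satisfy $0\le G_i(\alpha)\le C(1+nC)\le n(1+C)^2$. For a set $I$ of indices we write $G_I=\sum_{i\in I}G_i$.

## 4 Bounding the Margin Error Locally

In this section we bound $|f_\alpha(x)-f^*(x)|$ by the gaps of the points near $x$. We begin with one inequality per training point.

**Lemma 4.1.** *Let $c_i=y_i(\alpha_i-\alpha_i^*)$ and $\Delta=f_\alpha-f^*=\sum_ic_i\phi(x_i)$. Then $c_i\Delta(x_i)\le G_i(\alpha)$ for every $i$.*

*Proof.* We have
$$c_i\Delta(x_i)=(\alpha_i-\alpha_i^*)\nabla D(\alpha^*)_i+(\alpha_i^*-\alpha_i)\nabla D(\alpha)_i .$$
The first term is nonpositive by the K.K.T. conditions. The second is at most $G_i(\alpha)$ because $\alpha_i^*\in[0,C]$. □

Summing over $i$ gives $\|\Delta\|_{\mathcal H}^2\le G_D(\alpha)$, the bound of [1]. We sum with weights instead. Fix a point $x$, a rate $a>0$, finitely many unit vectors $e_i$ and probabilities $\lambda_i$, and set
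$$E_i(z):=e^{a\langle e_i,z-x\rangle},\qquad U(z):=\sum_i\lambda_iE_i(z)^2 .$$
Note that $U(x)=1$.

**Proposition 4.2.** *Let $\kappa$ be a real positive semidefinite function on $\mathbb R^d$ with $\kappa(0)=1$. Suppose that for each unit vector $e$ there is a real positive semidefinite function $\psi_e$ with $\psi_e(0)\le\eta$ such that $\cosh(a\langle e,z\rangle)\kappa(z)+\psi_e(z)$ is positive semidefinite. Let $c\in\mathbb R^n$, $B=\|c\|_1$ and $\Delta=\sum_jc_j\kappa(\cdot-x_j)$. Then for $|s|\le B/2$,*
$$\sum_j\frac{c_j\Delta(x_j)}{1+U(x_j)}\ \ge\ s\Delta(x)-s^2-\eta B^2. \tag{1}$$

*Proof.* Define
$$M(z,z'):=\frac{U(z)+U(z')}2\,\kappa(z-z')=\sum_i\lambda_iE_i(z)E_i(z')\cosh(a\langle e_i,z-z'\rangle)\,\kappa(z-z')$$
and $M'(z,z'):=\sum_i\lambda_iE_i(z)E_i(z')\psi_{e_i}(z-z')$. By assumption, $M+M'$ is a positive semidefinite kernel. We evaluate its quadratic form with weight $b_j=c_j/(1+U(x_j))$ at $x_j$ and weight $-s$ at $x$.

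Let $Q$ be the left side of (1). Symmetrizing gives
$$Q=\sum_{j,l}b_jb_l\,\kappa(x_j-x_l)+\sum_{j,l}b_jb_lM(x_j,x_l)\ \ge\ \sum_{j,l}b_jb_lM(x_j,x_l).$$
Also $2b_jM(x_j,x)=c_j\kappa(x_j-x)$ and $M(x,x)=1$. Hence the form of $M$ is at most $Q-s\Delta(x)+s^2$.

Since $|\psi_e|\le\eta$, Minkowski's inequality bounds the form of $M'$ by
$$\eta\sum_i\lambda_i\Big(\sum_j|b_j|E_i(x_j)+|s|\Big)^2\le\eta\Big(\sum_j|b_j|\sqrt{U(x_j)}+|s|\Big)^2\le\eta B^2,$$
where we used $\sqrt U/(1+U)\le1/2$. The two forms have a nonnegative sum, which proves (1). □

**Proposition 4.3.** *Let $r>0$ and $a=\pi/(2r)$. For a completely monotone kernel $k$, inequality (1) holds with $\eta=5k(r)$.*

*Proof.* For fixed $c$ and $s$, inequality (1) is affine in the kernel and in $\eta$. It therefore suffices to prove it for $\kappa(z)=e^{-u\|z\|^2}$ with $\eta=5e^{-ur^2}$ and to integrate over $\mu$. Put $a'=a/\sqrt{2u}$, so that $ur^2=\pi^2/(8a'^2)$.

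Suppose $a'\le1$. For a standard normal vector $\xi$,
$$\cosh(a\langle e,z\rangle)\,\kappa(z)=e^{a'^2/2}\,\mathbb E\Big[\cos(a'\langle e,\xi\rangle)\,e^{\mathrm i\sqrt{2u}\langle\xi,z\rangle}\Big].$$
Define $\psi_e$ by the right side with $\cos$ replaced by $[-\cos]_+$. Both $\psi_e$ and the sum of the two functions are Fourier transforms of even nonnegative measures. Moreover
$$\psi_e(0)\le e^{1/2}\Pr\Big(|\langle e,\xi\rangle|>\frac{\pi}{2a'}\Big)\le e^{1/2}e^{-ur^2},$$
so Proposition 4.2 applies.

Suppose $a'>1$. Then $5e^{-ur^2}>5e^{-\pi^2/8}>5/4$. Since $|\Delta|\le B$ everywhere, the left side of (1) is at least $-B^2$, and $s\Delta(x)-s^2\le B^2/4$. So (1) holds again. □

**Theorem 4.4.** *Let $k$ be completely monotone. For every $\alpha\in[0,C]^n$, every $x\in\mathbb R^d$, every index set $I$ and every $r>0$,*
$$|f_\alpha(x)-f^*(x)|\le2\sqrt{G_I(\alpha)}+2\sum_{i\notin I}e^{-\pi\|x-x_i\|/(2r)}\sqrt{G_i(\alpha)}+5nC\sqrt{k(r)} .$$

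*Proof.* Let $a=\pi/(2r)$ and $Z=\sum_{i\notin I}e^{-a\|x-x_i\|}\sqrt{G_i}$. For $i\notin I$ choose a unit vector $e_i$ with $\langle e_i,x_i-x\rangle=\|x_i-x\|$, and let $\lambda_i=e^{-a\|x-x_i\|}\sqrt{G_i}/Z$. If $Z=0$, any choice of $U$ will do.

Then $U(x_i)\ge\lambda_ie^{2a\|x-x_i\|}$ for $i\notin I$, so Lemma 4.1 gives
$$\sum_i\frac{c_i\Delta(x_i)}{1+U(x_i)}\le G_I+\sum_{i\notin I,\ G_i>0}\frac{G_i\,e^{-2a\|x-x_i\|}}{\lambda_i}=G_I+Z^2 .$$
Apply Proposition 4.3 with $s=\Delta(x)/2$, and use $B\le nC$. This yields $\Delta(x)^2/4\le G_I+Z^2+5(nC)^2k(r)$. Taking square roots finishes the proof. □

**Corollary 4.5.** *Let $0<\varepsilon\le1$ and $L=2\log(7n^{3/2}(1+C)/\varepsilon)$. If $I$ contains every $i$ with $\|x_i-x\|\le R(L)$, then for all $\alpha\in[0,C]^n$,*
$$|f_\alpha(x)-f^*(x)|\le2\sqrt{G_I(\alpha)}+\varepsilon .$$

*Proof.* Take $r=\rho(L)$. The last two terms in Theorem 4.4 sum to at most $2n^{3/2}(1+C)e^{-\pi L/2}+5nCe^{-L/2}\le\varepsilon$. □

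## 5 Local Safe Screening

Let $I$ contain all points within distance $R(L)$ of $x_i$. Corollary 4.5 and the K.K.T. conditions give the rule
$$\boxed{\ \nabla D(\alpha)_i>2\sqrt{G_I(\alpha)}+\varepsilon\ \Rightarrow\ \alpha_i^*=C,\qquad\nabla D(\alpha)_i<-2\sqrt{G_I(\alpha)}-\varepsilon\ \Rightarrow\ \alpha_i^*=0.\ } \tag{2}$$

If $\alpha$ vanishes outside $I$, then $G_I(\alpha)$ is the ordinary duality gap of the SVM trained on $I$ alone. The rule then needs no information about the remaining points except their number. This gives a divide step whose removals never have to be revisited.

---
**Algorithm 1: Divide step with safe removal**

**input:** training set, any partition of it into cells, tolerance $\varepsilon$

**for** each cell, in parallel:

1. Let $I$ be the set of points within distance $R(L)$ of the cell, with $L$ as in Corollary 4.5.
2. Run any dual solver on $I$.
3. At any iteration, record $\alpha_i^*$ for the points of the cell that satisfy (2).

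**output:** the recorded values, which are correct for the full problem

---

If the local problems are solved to optimality, then $G_I=0$. In that case every point with $|\nabla D(\alpha^*)_i|>2\varepsilon$ is removed.

**Remark 5.1.** Because Theorem 4.4 does not depend on $d$, it also covers every kernel matrix of the form $(e^{-\Psi_{ij}})$ with $\Psi$ conditionally negative semidefinite and zero on the diagonal. Such a matrix is the Gaussian kernel matrix of $n$ points in $\mathbb R^n$ with distances $\sqrt{\Psi_{ij}}$. An example is the kernel $e^{-\|x-x'\|_1}$.

## 6 Limits of Local Screening

In this section we show that the factor $L$ in $R(L)$ is necessary, kernel by kernel.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $k$ be completely monotone with $k(r)=O(1/\log r)$ as $r\to\infty$. Let $n\ge n_0(k)$, $d\ge\log n$ and $C\ge1$. Then there are a point $x_*$ and two training sets with the same $n$ inputs, whose labels differ only at distance greater than $R(c\log n)$ from $x_*$, and whose solutions satisfy $f^+(x_*)\ge2$ and $f^-(x_*)\le-2$.*

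The inputs are copies of a hypercube placed along a line. Averaging over a cube suppresses the narrow Gaussians in the mixture $\mu$, and alternating signs along the line suppresses the wide ones. The remaining scale carries a slowly decaying wave that vanishes at the training points and is large slightly inside the cubes.

### Choice of a scale

Put
$$p(u):=\frac{1+e^{-u}}2,\qquad\beta:=\frac1{1+e},\qquad g(u):=\frac\beta u-\log p(u).$$
The sign of $g'(u)$ is that of $u^2/(1+e^u)-\beta$. The function $u^2/(1+e^u)$ is log-concave, tends to zero at both ends of $(0,\infty)$, and increases through $\beta$ at $u=1$. So $g$ decreases up to $u=1$, then increases, and finally decreases to $\log2$. As $g(1)<0.65<\log2$, there is an absolute constant $\gamma\in(0,0.1)$ with
$$g\ge g(1)\ \text{ everywhere},\qquad g\ge g(1)+\gamma\ \text{ outside }\ \mathcal U:=[0.9,1.1]. \tag{3}$$

Let $m$ be a large integer and $L=m/A$, where $A\ge96/\gamma$ is an absolute constant fixed below. From $k(\rho(L))=e^{-L}$ we get
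$$\mu\big((0,\,2L/\rho(L)^2]\big)\ge e^{-L}-e^{-2L}.$$
For $v=\exp(-e^{3L/2})$, the decay assumption gives $\mu((0,v])\le e\,k(v^{-1/2})=O(e^{-3L/2})$. The interval between $v$ and $2L/\rho(L)^2$ is covered by $O(me^{3L/2})$ intervals of ratio $1+1/m$. Hence, for large $m$, there is $u_0$ with
$$u_0\le2L/\rho(L)^2,\qquad\mu\big([u_0,(1+1/m)u_0]\big)\ge e^{-3L}\ge e^{-\gamma m/32}. \tag{4}$$

We rescale space so that $u_0=1$. A unit length now corresponds to at least $\rho(L)/\sqrt{2L}$ in the original units. For the rest of this section, implied constants are absolute. We call a quantity *negligible* if its absolute value is at most $e^{-\Omega(m^{3/2})}$.

### The configuration

Set
$$s:=\frac{2\beta m}{\pi^2},\qquad h:=\frac1{\sqrt{2s}},\qquad\sigma^2:=\frac su,\qquad E:=e^{-mg(1)} .$$
Then $e^{-uh^2t^2}=e^{-t^2/(2\sigma^2)}$ and $\pi^2\sigma^2/2=\beta m/u$.

*Layer $j$* is the set $\{jh\}\times\{\pm\frac12\}^m\subset\mathbb R^{m+1}$, and $\Phi_j$ is the average of $\phi$ over it. The point $x_*$ has first coordinate $h/2$. Of its other coordinates, $m'=\lfloor\gamma m\rfloor$ equal $0$ and the rest equal $\frac12$.

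The function $\Phi_j$ is constant on layer $l$, with value
$$\Gamma_{jl}=\int e^{-(j-l)^2/(2\sigma^2)}p(u)^m\,d\mu(u).$$
At $x_*$ its value is
$$\Phi_j(x_*)=\int e^{-(j-1/2)^2/(2\sigma^2)}q(u)\,d\mu(u),\qquad q(u):=p(u)^{m-m'}e^{-um'/4}.$$
Since $p\ge\frac12$ and $-\log p(1)-\frac14>\frac18$, we have
$$q\le e^{\gamma m}p^m\ \text{ everywhere},\qquad q\ge\Omega(e^{\gamma m/8})\,p^m\ \text{ on }[1,1+1/m]. \tag{5}$$

By Poisson summation, the symbol of the Toeplitz matrix $(e^{-(j-l)^2/(2\sigma^2)})$ is at least $\sqrt{2\pi}\,\sigma e^{-\pi^2\sigma^2/2}$. Integrating over $[1,1+1/m]$ and using (4), every finite principal submatrix of $\Gamma$ satisfies
$$\lambda_{\min}\ge\Omega(Ee^{-\gamma m/32})\ge e^{-m}. \tag{6}$$

Given integers $Q>J\ge1$, we use the layers $1-Q\le j\le Q$. Those with $1-J\le j\le J$ are *near* and the others are *far*. Far layers lie at distance greater than $Jh$ from $x_*$.

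**Lemma 6.2.** *Let $\Delta$ lie in the span of these $\Phi_j$, with $|\Delta|\le\varepsilon_1$ on near layers and $|\Delta|\le\varepsilon_2$ on far layers. There are two training sets of size $6Q2^m\lceil2Qe^m\rceil$, differing only in labels on far layers, whose solutions for every $C\ge1$ satisfy $f^\pm(x_*)=\pm V$ with*
$$V\ge\frac{|\Delta(x_*)|-2Qe^m\varepsilon_1}{\varepsilon_2}.$$

*Proof.* Restrict $\Gamma$ to the layers in use and let $\Lambda=\Gamma^{-1}(\Phi_j(x_*))_j$. Every $f$ in the span satisfies $f(x_*)=\sum_j\Lambda_jf_j$, where $f_j$ is its value on layer $j$. By (6), $\|\Lambda\|_1\le2Qe^m$. Taking $f=\Delta$ shows that $V:=\sum_{j\text{ far}}|\Lambda_j|$ obeys the stated bound.

Reflection in the first coordinate gives $\Lambda_j=\Lambda_{1-j}$. On near layers put $y_j=1$ for $j\ge1$ and $y_j=-1$ for $j\le0$. On far layers put $y_j=\pm\operatorname{sign}\Lambda_j$, with $\operatorname{sign}0=1$. Let $f^\pm=\sum_ja_j\Phi_j$ interpolate these values. The near contributions cancel, so $f^\pm(x_*)=\pm V$. By (6), $|a_j|\le M:=\lceil2Qe^m\rceil$.

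At each point of layer $j$ place $2M$ samples with label $y_j$ and $M$ samples with label $-y_j$. Under $f^\pm$ the latter have gradient $2$, and we give them dual value $C$. The former have gradient $0$, so their dual values may be chosen freely in $[0,C]$. The net coefficient at the point can thus be any number in $[-MC,MC]$, in particular $2^{-m}a_j$. This choice represents $f^\pm$ and satisfies the K.K.T. conditions. □

### A slowly decaying wave

Let $b\in[\frac1{3s},\frac2{3s}]$, so that $b=\Theta(1/m)$. Let $N_\tau$ be the centered normal density with variance $\tau^2$. Poisson summation gives
$$\theta_\tau(t):=\sum_{j\in\mathbb Z}(-1)^je^{-bj}N_\tau(j-t)=2e^{-bt+b^2\tau^2/2}\sum_{l=1,3,5,\dots}e^{-\pi^2l^2\tau^2/2}\cos\big(\pi l(b\tau^2-t)\big). \tag{7}$$
Using $l^2\ge1+(l-1)^2$ we obtain
$$|\theta_\tau(t)|\le O(1+1/\tau)\,e^{b|t|}\,e^{-(\pi^2-b^2)\tau^2/2}. \tag{8}$$
Define
$$W_u(t):=\sum_{j\in\mathbb Z}(-1)^je^{-bj}e^{-(t-j)^2/(2\sigma^2)}=\sqrt{2\pi}\,\sigma\,\theta_\sigma(t).$$

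**Lemma 6.3.** *For large $m$, one can choose $b$ so that*
$$\int W_u(l)\,p(u)^m\,d\mu=0\quad\text{for all }l\in\mathbb Z,\qquad\int W_u(\tfrac12)\,q(u)\,d\mu\ge\Omega(Ee^{3\gamma m/32}).$$

*Proof.* Let $t\in\{0,\frac12\}$. By (8), $W_u(t)$ is negligible for $u\le m^{-1/2}$, and $|W_u(t)|\le O(m)e^{-\beta m/u}$ otherwise. By (3) and (5), the complement of $\mathcal U$ therefore contributes $O(mEe^{-\gamma m})$ to $S(b):=\int W_u(0)p^m\,d\mu$. It contributes $O(mE)$ to the second integral.

On $\mathcal U$ the first term of (7) dominates:
$$W_u(t)=\Theta(\sqrt m)\,e^{-\beta m/u}\big(\cos(\pi(b\sigma^2-t))+o(1)\big).$$
At $b=\frac1{3s}$ we have $b\sigma^2\in[0.3,0.38]$, so the cosine for $t=0$ exceeds $\frac14$. At $b=\frac2{3s}$ we have $b\sigma^2\in[0.6,0.75]$, so it is below $-\frac14$. In both cases the integrand has constant sign on $\mathcal U$, and by (4) its integral there has absolute value $\Omega(Ee^{-\gamma m/32})$.

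Hence $S$ changes sign. It is continuous by bounded convergence, so it has a zero $b$. Since $W_u(l)=(-1)^le^{-bl}W_u(0)$, the first claim follows.

For this $b$ and $u\in\mathcal U$ we have $|b\sigma^2-\frac12|\le\frac14$, so the cosine for $t=\frac12$ exceeds $0.7$. By (4) and (5), $\mathcal U$ contributes $\Omega(Ee^{\gamma m/8-\gamma m/32})$ to the second integral. This dominates the $O(mE)$ term. □

We now cut the wave off. The cutoff has to be smooth, because an abrupt end would excite the wide components of the kernel.

**Lemma 6.4.** *Let $J=\lfloor\gamma ms/64\rfloor$ and $Q=3J$. For large $m$ there is a $\Delta$ as in Lemma 6.2 for which $\varepsilon_1$ is negligible, $\varepsilon_2=O(m^2Ee^{\gamma m/32})$ and $\Delta(x_*)\ge\Omega(Ee^{3\gamma m/32})$.*

*Proof.* Note that $J=\Theta(m^2)$ and $3bJ\le\gamma m/32$. Put
$$\chi(j):=\int_{-2J}^{2J}N_m(j-v)\,dv,\qquad c_j:=(-1)^je^{-bj}\chi(j),\qquad H_u(t):=\sum_{j\in\mathbb Z}c_je^{-(t-j)^2/(2\sigma^2)},$$
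and let $\Delta=\sum_{j=1-Q}^Qc_j\Phi_j$. For $|j|\ge3J$ we have $\chi(j)\le e^{-j^2/(18m^2)}$, so the omitted coefficients have negligible absolute sum. Up to negligible errors, $\Delta$ therefore equals $\int H_u(l)p^m\,d\mu$ on layer $l$ and $\int H_u(\frac12)q\,d\mu$ at $x_*$.

*All layers.* Let $\tau^{-2}=m^{-2}+\sigma^{-2}$. Then
$$N_m(j-v)\,N_\sigma(j-t)=N_{\sqrt{m^2+\sigma^2}}(t-v)\,N_\tau(j-t'),$$
where $t'$ lies between $t$ and $v$ and does not depend on $j$. Also $\sqrt{2\pi}\,\sigma N_{\sqrt{m^2+\sigma^2}}\le\tau/m$. We sum over $j$, integrate over $v$, and apply (8) with $\tau\le m$ and $b\tau=O(1)$. For $|t|\le3J$ and all $u>0$ this gives
$$|H_u(t)|\le O(J)\,e^{3bJ}e^{-\pi^2\tau^2/2}\le O(m^2)\,e^{\gamma m/32}e^{-\beta m/u'},\qquad u':=u+\frac s{m^2}. \tag{9}$$
Since $u'-u=O(1/m)$ and $\log p$ is Lipschitz, $p(u)^m=O(p(u')^m)$. As $g(u')\ge g(1)$, we get $|H_u(t)|\,p(u)^m=O(m^2Ee^{\gamma m/32})$. This proves the bound on $\varepsilon_2$.

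*Near layers and $x_*$.* We claim that $H_u(t)-W_u(t)$ is negligible for $|t|\le J$, uniformly in $u$. For $u\le m^{-1/2}$, both terms are negligible by (8) and (9). For $u>m^{-1/2}$ we have $\sigma^2=O(m^{3/2})$ and
$$|H_u(t)-W_u(t)|\le\sum_j(1-\chi(j))\,e^{b|j|}e^{-(t-j)^2/(2\sigma^2)}.$$
If $|j|\le3J/2$, then $1-\chi(j)\le2e^{-J^2/(8m^2)}=e^{-\Omega(m^2)}$, while $e^{b|j|}=e^{O(m)}$. If $|j|>3J/2$, then $|t-j|\ge|j|/3$, and the summand is at most $e^{-|j|}$ for large $m$. This proves the claim. Lemma 6.3 now gives the bounds on $\varepsilon_1$ and $\Delta(x_*)$. □

*Proof of Theorem 6.1.* Take $m=\lfloor\frac12\log n\rfloor$. Lemmas 6.2 and 6.4 give $V\ge\Omega(e^{\gamma m/16}/m^2)\ge2$ for large $n$. The training sets lie in dimension $m+1\le d$ and have $O(m^4(2e)^m)\le n$ points. We pad them to size $n$ with further majority-label samples on a near layer, which leaves the solutions unchanged.

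In the original units, the far layers are at distance greater than
$$Jh\cdot\frac{\rho(L)}{\sqrt{2L}}=\Omega\Big(\frac{m^{3/2}}{\sqrt L}\Big)\rho(L)=\Omega(A^{3/2})\,R(L)$$
from $x_*$. The implied constant does not depend on $A$, so we may fix $A$ large enough that this is at least $R(L)$. Finally, $L\ge(\log n)/(3A)$. □

**Corollary 6.5.** *In the setting of Theorem 6.1 with $C=1$, add the sample $(x_*,+1)$ to both training sets. Its optimal gradient is at most $-1$ in one set and at least $2$ in the other. A safe rule that reads only the labels within distance $R(c\log n)$ of this sample cannot remove it from either set.*

*Proof.* In the first set, $f^+$ remains optimal with dual value $0$ for the new sample. For the second, apply Lemma 4.1 to the old optimum extended by zero. All old gaps vanish, so the change $\Delta$ of the solution satisfies $\|\Delta\|_{\mathcal H}^2\le|\Delta(x_*)|\le\|\Delta\|_{\mathcal H}$. The new value at $x_*$ is therefore at most $-1$. The correct dual values are $0$ and $C$, and the rule sees the same data in both cases. □

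Jensen's inequality gives $k(\sqrt L\,r)\ge k(r)^L$ for $L\ge1$, and so $\rho(L)\ge\sqrt L\,\rho(1)$. Hence no kernel covered by Theorem 6.1 has a range of smaller order than $\log^{3/2}n$ when $d\ge\log n$.

**Remark 6.6.** Decay of the kernel alone does not imply locality. Take the triangle kernel $[1-|t|/2]_+$ on $\mathbb R$, the inputs $\pm1,\dots,\pm Q$ and $x_*=0$. The Gram matrix is tridiagonal with $\lambda_{\min}=\Omega(Q^{-2})$, and substitution shows that $\Lambda_j=(-1)^{j+1}(1-|j|/(Q+1))$. The labelling and duplication of Lemma 6.2 then use $n=O(Q^4)$ samples. For large $Q$, the labels beyond distance $Q/2=\Omega(n^{1/4})$ move $f^*(0)$ from at least $2$ to at most $-2$.

## 7 The Role of the Dimension

Theorem 6.1 uses dimension of order $\log n$. We now show that for Matérn kernels this is necessary, and we determine the range in all lower dimensions.

The Matérn kernel of smoothness $\nu>0$ has Fourier transform proportional to $(1+\|\xi\|^2)^{-\nu-d/2}$. Its profile $k$ does not depend on $d$, is completely monotone in the sense of Section 3, and satisfies $k(r)=e^{-(1+o(1))r}$. The case $\nu=\frac12$ is the Laplace kernel.

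Fix $C=1$. Let $\mathcal R(d,n)$ be the infimum of the radii $R$ with the following property: whenever two training sets of at most $n$ points in $\mathbb R^d$ have the same samples within distance $R$ of a point $x$, their solutions differ at $x$ by at most $1/n$.

**Theorem 7.1.** *For the Matérn kernel, all $d\ge1$ and all $n\ge n_0(\nu)$,*
$$\mathcal R(d,n)=\Theta\big(\log n\cdot\min\{d,\log n\}\big),$$
*with constants depending only on $\nu$.*

*Proof. Upper bound.* We compare both solutions with the solution trained on the common samples in the ball, for which $G_I=0$. Corollary 4.5 gives $\mathcal R=O(\log^2n)$.

Now let $\tau=\nu+d/2$ and $a=1/(4\tau)\le\frac12$. By analytic continuation, the Fourier transform of $\cosh(a\langle e,z\rangle)k(\|z\|)$ is a positive multiple of
$$\operatorname{Re}\big(1+\|\xi\|^2-a^2+2\mathrm ia\langle e,\xi\rangle\big)^{-\tau}.$$
The argument of the bracket has absolute value at most $2a\|\xi\|/(\frac34+\|\xi\|^2)\le2a/\sqrt3<\pi/(2\tau)$. The transform is therefore positive, and Proposition 4.2 applies with $\eta=0$. The proof of Theorem 4.4 then bounds each error by $4n^{3/2}e^{-aR}$. Hence $\mathcal R=O(d\log n)$.

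*Lower bound.* A single sample $(z,\pm1)$ has solution $\pm\phi(z)$, so $\mathcal R=\Omega(\log n)$. This settles bounded $d$. Otherwise let $T=c'\log n$ for a small constant $c'$, and let $m=\min\{d-1,\lfloor T\rfloor\}$, which we may assume exceeds a large constant.

We use the layers of Section 6 and the $b$ of Lemma 6.3. In the original units the layer spacing is at least $h\rho(L)/\sqrt{2L}=\Omega(1)$. So at any point whose rescaled first coordinate is $th$ we have $\Phi_j\le O(1)e^{-\Omega(|t-j|)}$. Since $b=O(1/m)$, the series
$$F=\sum_{j\in\mathbb Z}(-1)^je^{-bj}\Phi_j$$
converges absolutely at every point. By Fubini's theorem and Lemma 6.3, $F$ vanishes on all layers and $F(x_*)\ge e^{-m}$.

Take $J=\lceil mT\rceil$ and $Q=2J$, and let $\Delta$ be the partial sum over $1-Q\le j\le Q$. On near layers and at $x_*$ it differs from $F$ by $e^{-\Omega(mT)}$. Everywhere it satisfies $|\Delta|\le4Je^{2bJ}=e^{O(T)}$.

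Lemma 6.2 now yields training sets of size $e^{O(T)}$ that agree within distance $\Omega(mT)$ of $x_*$ and have $V\ge e^{-O(T)}$. These implied constants do not depend on $c'$. For small $c'$ the size is at most $n$ and $V>1/n$. Thus $\mathcal R=\Omega(mT)$, as claimed. □

## 8 Conclusion and Outlook

For completely monotone kernels, the removal bound of [1] can be made local while remaining free of spectral assumptions. At $C=1$ and inverse-polynomial precision, a radius $L\rho(L)$ with $L=O(\log n)$ suffices. In dimension at least $\log n$, a radius of the same form is necessary for every such kernel with $k(r)=O(1/\log r)$.

The local rule helps when the data extend well beyond this radius. For wide kernels the neighborhood contains the whole training set, and the global rule is preferable. We have not optimized constants or run experiments, and our lower bounds use worst-case data with repeated inputs and conflicting labels. It remains open to determine the range for randomly drawn data, and its dependence on the dimension for general completely monotone kernels.

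## References

[1] J. Zimmert, C. Schroeder de Witt, G. Kerg, and M. Kloft, "Safe screening for support vector machines," in *NIPS Workshop on Optimization for Machine Learning*, 2015.

[2] T. Joachims, "Making large-scale support vector machine learning practical," in *Advances in Kernel Methods*, MIT Press, 1999.

[3] C.-J. Hsieh, S. Si, and I. S. Dhillon, "A divide-and-conquer solver for kernel support vector machines," in *ICML*, 2014.

[4] L. El Ghaoui, V. Viallon, and T. Rabbani, "Safe feature elimination in sparse supervised learning," arXiv:1009.3515, 2010.

[5] K. Ogawa, Y. Suzuki, and I. Takeuchi, "Safe screening of non-support vectors in pathwise SVM computation," in *ICML*, 2013.

[6] E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon, "GAP Safe screening rules for sparse multi-task and multi-class models," in *NIPS*, 2015.

[7] A. Shibagaki, M. Karasuyama, K. Hatano, and I. Takeuchi, "Simultaneous safe screening of features and samples in doubly sparse modeling," in *ICML*, 2016.

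[8] E. Ndiaye, O. Fercoq, and J. Salmon, "Screening rules and its complexity for active set identification," arXiv:2009.02709, 2020.

[9] M. Gupta, "Guarded block transfers for polytope distance: Linear convergence with explicit constants and gap-certified screening for SVM training," arXiv:2610.15829, 2026.

[10] L. Bottou and V. Vapnik, "Local learning algorithms," *Neural Computation*, vol. 4, 1992.

[11] M. Meister and I. Steinwart, "Optimal learning rates for localized SVMs," *Journal of Machine Learning Research*, vol. 17, 2016.

[12] P. Thomann, I. Blaschzyk, M. Meister, and I. Steinwart, "Spatial decompositions for large scale SVMs," in *AISTATS*, 2017.

[13] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Mathematics of Computation*, vol. 43, 1984.

[14] P. Rebeschini and S. Tatikonda, "Locality in network optimization," *IEEE Transactions on Control of Network Systems*, vol. 6, 2019.

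[15] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM Journal on Optimization*, vol. 32, 2022.

[16] T. Hangelbroek, F. J. Narcowich, and J. D. Ward, "Kernel approximation on manifolds I: Bounding the Lebesgue constant," *SIAM Journal on Mathematical Analysis*, vol. 42, 2010.

[17] T. Hangelbroek, "The penalized Lebesgue constant for surface spline interpolation," arXiv:0911.1815, 2009.

[18] F. Schäfer, T. J. Sullivan, and H. Owhadi, "Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity," *Multiscale Modeling & Simulation*, vol. 19, 2021.

[19] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Communications in Mathematical Physics*, vol. 34, 1973.

[20] D. Perekrestenko, V. Cevher, and M. Jaggi, "Faster coordinate descent via adaptive importance sampling," in *AISTATS*, 2017.

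[21] B. J. C. Baxter and N. Sivakumar, "On shifted cardinal interpolation by Gaussians and multiquadrics," *Journal of Approximation Theory*, vol. 87, 1996.

[22] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Annals of Mathematics*, vol. 39, 1938.
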